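\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\val}{\operatorname{val}}

\title{A short proof of the quantum max-flow min-cut theorem\\ for rescaled networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a classical network the maximum flow always equals the minimum cut. Cui et al.\ (J Math Phys 57:062206, 2016) found that the analogous equality for the rank of a tensor network can fail. Yu (arXiv:2110.00905) restored it after rescaling: for every finite network there are infinitely many $n$ such that, with all edge dimensions multiplied by $n$, a multiplicative integer flow attains the quantum min-cut. In this paper, we give a short proof of Yu's theorem. One greedy pass lowers the rescaled dimensions so that the min-cut value divides the value of every cut. Menger's theorem, applied to one prime at a time, then produces the flow. This works for every multiple $n$ of an integer that depends on the network. We also recover Yu's consequences for the maximal rank, with the tensors at different vertices chosen independently: it equals the min-cut for these $n$, and its ratio to the min-cut tends to $1$ as $n\to\infty$.
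\end{abstract}

\section{Introduction}

The largest flow that a network can carry from its source to its sink is the capacity of its cheapest cut \cite{FF56}. When all capacities equal one, this is the edge form of Menger's theorem on disjoint paths \cite{Men27}. These two classical facts are the only tools in our proof of the main theorem.

In a tensor network the edges carry dimensions, a cut is measured by their product, and the role of the flow is played by the rank of the contracted network. Calegari et al.\ conjectured that the maximal rank meets the minimum cut \cite{CFW10}. Cui et al.\ distinguished version I, where the tensors are chosen independently, from version II, where vertices of the same type carry the same tensor, and disproved both \cite{CFS16}. They proved version I when all dimensions are powers of one integer, and asked what happens when every dimension is multiplied by a large integer $n$. In \cite{CJYZ16}, equality for all large $n$ was verified on a particular four-vertex graph. For version II with all dimensions equal to $n$, Hastings showed that the ratio of the two quantities tends to $1$ \cite{Has17}, and Gesmundo et al.\ found a network where equality fails for infinitely many $n$ \cite{GLW18}. Yu introduced multiplicative integer flows and proved that, in every network, they attain the min-cut for infinitely many $n$ \cite{Yu21}. For these $n$ version I holds exactly, and it follows that the version I ratio tends to $1$.

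This paper gives a simpler proof of Yu's theorem and of these consequences. The proof in \cite{Yu21}, the only earlier one known to us, repairs a flow in stages. A real maximum flow is made rational by repeated perturbation around cycles. It is then combined with a family of disjoint paths to make it integral, and a second iteration over cycles removes flow into the source and out of the sink. We work with the cuts instead, and never modify a flow. A strict flow of value $Q$ exists as soon as the dimensions can be lowered so that $Q$ \emph{divides} the value of every cut (Lemma~\ref{lem:route}). After a suitable rescaling, one greedy pass achieves this with $Q$ equal to the min-cut (Lemma~\ref{lem:lower}). The resulting flow is made of source-to-sink paths, so it is integral and strict from the start.

Several ingredients come from earlier work. Taking logarithms, concentrating on the cuts with fewest edges, clearing denominators by the choice of $n$, and treating primes separately all appear in \cite{Yu21}. Splitting an edge into parallel copies, applying Menger's theorem, and wiring tensors along the paths is the proof of \cite[Theorem 3.8]{CFS16}, which we run for each prime. Lowering capacities until every edge is critical is a familiar device in proofs of Hall- and Menger-type theorems. Our contribution is the reduction to divisibility and the proof of Lemma~\ref{lem:lower}.

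Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:op} turns the paths into a teleportation protocol and a tensor assignment, and derives the limit.

\section{Preliminaries and Notations}\label{sec:prelim}

Throughout, $G=(V,E)$ is a finite undirected loopless graph with a source $s$ and a sink $t\neq s$. We write $(u,v)$ for an edge traversed from $u$ to $v$. Parallel edges are allowed, each with its own variables, although the notation does not distinguish them. Paths do not repeat vertices.

A \emph{cut} is a partition $V=\bar S\cup\bar T$ with $s\in\bar S$ and $t\in\bar T$. We denote it by its set $C$ of crossing edges, directed from $\bar S$ to $\bar T$ when direction matters. For positive edge weights $a=(a_e)$, put
\[
a(C)=\prod_{e\in C}a_e .
\]
Empty products equal $1$.

\subsection{Classical flows and cuts}

\begin{dfn}
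Given real capacities $w_e\geq0$, a \emph{classical flow} consists of real numbers $h_{u,v}=-h_{v,u}$ such that $|h_{u,v}|\leq w_e$ on each edge $e=(u,v)$, and $\sum_v h_{u,v}=0$ for each $u\notin\{s,t\}$. Its value is $\val(h)=\sum_v h_{s,v}$. The capacity of a cut $C$ is $\sum_{e\in C}w_e$.
\end{dfn}

Adding up $\sum_v h_{u,v}$ over $u\in\bar S$ shows that, for every cut $C$,
\begin{equation}\label{eq:net}
\val(h)=\sum_{(u,v)\in C}h_{u,v}.
\end{equation}

\begin{thm}[\cite{FF56,Men27}]\label{thm:classical}
\leavevmode
\begin{itemize}
\item[(a)] Some classical flow has value equal to the minimum capacity of a cut.
\item[(b)] If every cut has at least $k$ edges, there are $k$ edge-disjoint paths from $s$ to $t$.
\end{itemize}
\end{thm}

By \eqref{eq:net}, a flow as in (a) \emph{saturates} every edge $e=(u,v)$ of every minimum cut, that is, $|h_{u,v}|=w_e$.

\subsection{Quantum flows and cuts}

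A \emph{quantum tensor network} $\cN=(G,d,s,t)$ has a positive integer dimension $d_e$ on each edge. Physically, the two ends of $e$ share a maximally entangled state of dimension $d_e$. For a positive integer $n$, the network $n\cN$ has the same graph and dimensions $nd_e$.

\begin{dfn}
The \emph{quantum min-cut} is $QMC(\cN)=\min_C d(C)$.
\end{dfn}

Let $E(v)$ be the set of edges at $v$. Choose a tensor $\cT_v\in\bigotimes_{e\in E(v)}\mathbb C^{d_e}$ for each $v\notin\{s,t\}$. Contraction gives a linear map
\[
\beta_{\cT}:\bigotimes_{e\in E(s)}\mathbb C^{d_e}\longrightarrow\bigotimes_{e\in E(t)}\mathbb C^{d_e},
\]
in which an edge joining $s$ to $t$ acts as the identity.

\begin{dfn}[\cite{CFS16}]
$\widetilde{QMF}(\cN)$ is the largest rank of $\beta_{\cT}$ over all choices of tensors.
\end{dfn}

The map $\beta_{\cT}$ factors through $\bigotimes_{e\in C}\mathbb C^{d_e}$ for each cut $C$, which gives the following bound.

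\begin{thm}[{\cite[Corollary 3.7]{CFS16}}]\label{thm:upper}
Every network satisfies $\widetilde{QMF}(\cN)\leq QMC(\cN)$.
\end{thm}

The main theorem concerns a second notion of flow.

\begin{dfn}[\cite{Yu21}]
A \emph{quantum flow} assigns positive integers $f_{u,v}$ and $f_{v,u}$ to the two directions of each edge, such that
\begin{itemize}
\item $f_{u,v}f_{v,u}\leq d_e$ for each edge $e=(u,v)$;
\item $\prod_u f_{u,v}=\prod_u f_{v,u}$ for each vertex $v\notin\{s,t\}$.
\end{itemize}
Its value is $|f|=\prod_v f_{s,v}/f_{v,s}$. It is \emph{strict} if $f_{v,s}=1$ on all edges at $s$ and $f_{t,v}=1$ on all edges at $t$. The largest value of a quantum flow is $QMF(\cN)$, and that of a strict one is $QMF_s(\cN)$.
\end{dfn}

Finally, let $c$ be the smallest number of edges in a cut. Call a cut \emph{narrow} if it has exactly $c$ edges, and let $D$ be the minimum of $d(C)$ over the narrow cuts. Then, for every $n$,
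\begin{equation}\label{eq:narrow}
QMC(n\cN)\leq n^cD.
\end{equation}

\section{The quantum max-flow min-cut theorem}\label{sec:main}

We begin with the easy inequality, in a form that explains why divisibility is relevant.

\begin{lem}\label{lem:easy}
Let $f$ be a quantum flow, and put $a_e=f_{u,v}f_{v,u}$ for each edge $e=(u,v)$. Then $a(C)/|f|$ is a positive integer for every cut $C$. In particular, $QMF_s(\cN)\leq QMF(\cN)\leq QMC(\cN)$.
\end{lem}

\begin{proof}
Applying \eqref{eq:net} to $h_{u,v}=\log(f_{u,v}/f_{v,u})$ gives $|f|=\prod_{(u,v)\in C}f_{u,v}/f_{v,u}$. Hence $a(C)/|f|=\prod_{(u,v)\in C}f_{v,u}^2$, and $|f|\leq a(C)\leq d(C)$.
\end{proof}

Conversely, any common divisor of the cuts can be routed.

\begin{lem}\label{lem:route}
Let $Q$ and $a_e\leq d_e$ be positive integers such that $Q$ divides $a(C)$ for every cut $C$. Then there are paths $P_1,\dots,P_k$ from $s$ to $t$ and primes $p_1,\dots,p_k$, repetitions allowed, with
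\begin{equation}\label{eq:paths}
\prod_i p_i=Q,\qquad \prod_{i:\,e\in P_i}p_i\leq d_e\quad\text{for every edge }e.
\end{equation}
Moreover, $\cN$ has a strict quantum flow of value $Q$.
\end{lem}

\begin{proof}
Fix a prime $p$ dividing $Q$, and let $\nu_p(m)$ be the exponent of $p$ in $m$. Replace each edge $e$ by $\nu_p(a_e)$ parallel copies. A cut $C$ now has $\nu_p(a(C))\geq\nu_p(Q)$ edges. By Theorem~\ref{thm:classical}(b), $G$ contains $\nu_p(Q)$ paths from $s$ to $t$ that together use each edge $e$ at most $\nu_p(a_e)$ times. Label these paths $p$, and do the same for every prime dividing $Q$. The product of all labels is $Q$, and the product of the labels through $e$ divides $a_e$. This proves \eqref{eq:paths}.

Let $f_{u,v}$ be the product of the labels of the paths that traverse $(u,v)$ in that direction. The capacity constraint is the inequality in \eqref{eq:paths}. A path that enters a vertex $v\notin\{s,t\}$ also leaves it, so conservation holds. Each path leaves $s$ exactly once, never enters $s$, and never leaves $t$. So $f$ is strict and $|f|=Q$.
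\end{proof}

It remains to make $n^cD$ a common divisor of the cuts of the rescaled network.

\begin{lem}\label{lem:lower}
For every network $\cN$ there is a positive integer $N$ with the following property. For each positive multiple $n$ of $N$, there are positive integers $a_e\leq nd_e$ such that $n^cD$ divides $a(C)$ for every cut $C$.
\end{lem}

\begin{proof}
\emph{Lowering.} Start with the weights $r=d$, so that $r(C)\geq D$ for all narrow cuts. Call a narrow cut \emph{tight} if $r(C)=D$; at least one is tight at the start. Visit once each edge $e$ that lies in a narrow cut, and divide $r_e$ by the current value of
\[
\min\{\,r(C)/D : C\text{ narrow},\ e\in C\,\}.
\]
This step keeps $r(C)\geq D$ for all narrow cuts and makes one of those through $e$ tight. No weight ever increases, so tight cuts stay tight. We end with rational weights $0<r_e\leq d_e$ for which \emph{every edge of a narrow cut lies in a tight cut}.

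Let $N$ be a common denominator of all the numbers $r_e$ and $r(C)/D$, where $C$ ranges over all cuts. For a positive multiple $n$ of $N$, put $a_e=nr_e$ and $Q=n^cD$. The $a_e$ are positive integers with $a_e\leq nd_e$, and
\begin{equation}\label{eq:ratio}
\frac{a(C)}{Q}=n^{|C|-c}\,\frac{r(C)}{D}.
\end{equation}

\emph{Cuts that are not narrow.} If $|C|>c$, then \eqref{eq:ratio} is a positive integer by the choice of $N$.

\emph{Narrow cuts.} For these, \eqref{eq:ratio} is at least $1$, with equality for the tight ones. So, for the capacities $\log a_e\geq 0$, the minimum capacity of a cut is $\log Q$, and every tight cut attains it. Take a classical flow of value $\log Q$, by Theorem~\ref{thm:classical}(a). It saturates every edge of a tight cut, and hence every edge of a narrow cut. For a narrow cut $C$, equation \eqref{eq:net} therefore reads
\[
\log Q=\sum_{e\in C}\pm\log a_e .
\]
Thus $a(C)/Q$ is the product of $a_e^2$ over the edges with a minus sign, which is an integer.
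\end{proof}

The three lemmas give Yu's theorem \cite[Theorem 3]{Yu21}.

\begin{thm}\label{thm:main}
For every network $\cN$ there is a positive integer $N$ such that, for all positive multiples $n$ of $N$,
\[
QMF_s(n\cN)=QMF(n\cN)=QMC(n\cN)=n^cD.
\]
In particular, these equalities hold for infinitely many $n$.
\end{thm}

\begin{proof}
Take $N$ from Lemma~\ref{lem:lower}. Lemma~\ref{lem:route}, applied to $n\cN$, gives the first inequality in
\[
n^cD\leq QMF_s(n\cN)\leq QMF(n\cN)\leq QMC(n\cN)\leq n^cD.
\]
The others are Lemma~\ref{lem:easy} and \eqref{eq:narrow}.
\end{proof}

\begin{rem}\label{rem:example}
The theorem cannot be extended to all large $n$. Join $s$ to a vertex $v$ by two edges of dimension $3$, and join $v$ to $t$ by edges of dimensions $2$ and $5$. Then $QMC(n\cN)=9n^2$. Lowering $5$ to $9/2$ shows that $N=2$ works. On the other hand, a strict flow of value $9n^2$ needs integers $x\leq2n$ and $y\leq5n$ on the edges into $t$, with $xy=9n^2$. This forces $9n/5\leq x\leq2n$. If $n\geq7$ is prime, $9n^2$ has no divisor in that range.
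\end{rem}

\section{Operational meaning of the theorem}\label{sec:op}

The labelled paths of Lemma~\ref{lem:route} specify both a teleportation protocol and a choice of tensors. This yields the operational statements of \cite[Section 4]{Yu21}.

\begin{thm}\label{thm:op}
For every network $\cN$, a teleportation protocol with free classical communication sends a quantum system of dimension $QMF_s(\cN)$ from $s$ to $t$. Furthermore,
\[
QMF_s(\cN)\leq\widetilde{QMF}(\cN).
\]
\end{thm}

\begin{proof}
The value $Q=QMF_s(\cN)$ is an integer, because the flows are strict. Lemmas~\ref{lem:easy} and~\ref{lem:route} give paths $P_i$ and primes $p_i$ satisfying \eqref{eq:paths}. Put $b_e=\prod_{i:\,e\in P_i}p_i\leq d_e$.

\emph{The protocol.} Local operations and classical communication convert a maximally entangled state, with certainty, into one of any smaller dimension \cite{Nie99}. Reduce each edge $e$ to dimension $b_e$. Its state is then a tensor product of maximally entangled states, one of dimension $p_i$ for each path $P_i$ through $e$. Write $\mathbb C^Q=\bigotimes_i\mathbb C^{p_i}$, and teleport \cite{BBC93} the $i$th factor along $P_i$, one edge at a time.

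\emph{The tensors.} Let $X=\prod_i\{1,\dots,p_i\}$, so that $|X|=Q$. For $x\in X$, write $x_e=(x_i)_{i:\,e\in P_i}$. The tuple $x_e$ takes $b_e$ values, which we use as names for $b_e$ of the standard basis vectors of $\mathbb C^{d_e}$. Let $\cT_v$ have entry $1$ at each index of the form $(x_e)_{e\in E(v)}$ with $x\in X$, and entry $0$ elsewhere.

Fix $x\in X$ and feed in $\bigotimes_{e\in E(s)}\ket{x_e}$. In a nonzero term of the contraction, every edge carries a named index, since it meets either $s$ or a vertex with a tensor. The tensors force coordinate $i$ to agree on consecutive edges of $P_i$, so it equals $x_i$ all along $P_i$. Hence there is exactly one nonzero term, and
\[
\beta_{\cT}\bigotimes_{e\in E(s)}\ket{x_e}=\bigotimes_{e\in E(t)}\ket{x_e}.
\]
Every path ends at $t$, so the right-hand side determines $x$. The image of $\beta_{\cT}$ thus contains $Q$ distinct basis vectors.
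\end{proof}

Combining Theorems~\ref{thm:upper}, \ref{thm:main} and~\ref{thm:op} gives equality for the rank.

\begin{thm}\label{thm:rank}
For every network $\cN$, with $N$ as in Theorem~\ref{thm:main}, and every positive multiple $n$ of $N$,
\[
\widetilde{QMF}(n\cN)=QMC(n\cN).
\]
\end{thm}

\begin{Cor}
For every network $\cN$, with $N$ as in Theorem~\ref{thm:main}, and every integer $n>N$,
\[
\Bigl(1-\frac Nn\Bigr)^{c}\leq\frac{QMF_s(n\cN)}{QMC(n\cN)}\leq\frac{\widetilde{QMF}(n\cN)}{QMC(n\cN)}\leq1 .
\]
Hence both ratios, and also $QMF(n\cN)/QMC(n\cN)$, tend to $1$ as $n\to\infty$.
\end{Cor}

\begin{proof}
Let $m$ be the largest multiple of $N$ with $m\leq n$. A strict flow of $m\cN$ is also one of $n\cN$, so Theorem~\ref{thm:main} gives
\[
QMF_s(n\cN)\geq m^cD\geq(n-N)^cD.
\]
Together with \eqref{eq:narrow}, this is the first inequality. The other two are Theorems~\ref{thm:op} and~\ref{thm:upper}. The limit for $QMF$ follows from Lemma~\ref{lem:easy}.
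\end{proof}

\section{Conclusion}

Yu's theorem follows from two facts. After a suitable rescaling, the dimensions can be lowered so that the minimum cut divides every cut, and a common divisor of the cuts can be routed one prime at a time. We do not settle whether $\widetilde{QMF}(n\cN)=QMC(n\cN)$ for \emph{all} sufficiently large $n$ \cite[Conjecture 11]{CJYZ16}. Remark~\ref{rem:example} shows that strict integer flows alone cannot prove that statement.

\end{document}
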